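\documentclass{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\half}{\tfrac12}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Ergodic control by potential forces]{The cost of sustaining a current on a compact manifold by time dependent potential forces}
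\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The problem of making a reversible diffusion on a compact manifold carry a prescribed long term average current density $J$, at least quadratic control cost, is studied under the restriction that the control is the gradient of a potential. The potential may depend on time in any smooth, deterministic way. Without the restriction the excess cost is at most a constant times $\|J\|_{L^2}^2$. We prove that with the restriction it is comparable to $\|J\|_{h^{1,1}}+\|J\|_{L^1}^2$, where $h^{1,1}$ is the space of vector fields whose first derivatives lie in the local Hardy space. This holds in every dimension and for every divergence free $J$. Thus potential forces can sustain every smooth divergence free current, but the cost of small currents is linear instead of quadratic, and one full derivative is lost. For large multiples of a fixed smooth current nothing is lost to leading order. For Brownian motion on a flat torus, without state dependent cost, the least cost of a small mean velocity is exactly the support function of the Brillouin zone, and an optimal control is obtained from the time dependent Schr\"odinger equation. On rectangular tori we find the exact cost of every mean velocity.
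\end{abstract}

\keywords{Ergodic control, stochastic pump, current, flux, Hardy space, compensated compactness}
\subjclass[2020]{Primary 93E20; Secondary 49K20, 42B30, 58J65}

\maketitle

\section{Introduction}

This paper is about the price of driving a diffusion around a compact manifold by potential forces alone. Our starting point is the work of Bierkens, Chernyak, Chertkov and Kappen \cite{BCCK}, who express ergodic control problems with quadratic control cost in terms of the density $\rho$ and the current density $J$. In their setting any vector field may serve as a control. As a result any smooth divergence free $J$ can be produced, and for reversible uncontrolled dynamics its cost exceeds the unconstrained minimum by at most $C\|J\|_{L^2}^2$.

The controls which achieve this are not gradients, since a static potential produces no current. In many applications, however, a potential is all that is available, and a current has to be produced by varying it in time. Such a device is called a \emph{stochastic pump} or a \emph{ratchet}. We ask how far the fixed current problem of \cite[Section 6]{BCCK}, and the fixed flux problem proposed in \cite[Section 7]{BCCK}, carry over to this class of controls.

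Assume that the uncontrolled diffusion is reversible. Let $\cK(J)$ be the least excess cost at which $J$ is obtained as the long term average current under a smooth, deterministic, time dependent potential. Our main result (Theorems~\ref{thm:lower} and~\ref{thm:upper}) is that for every divergence free $J$,
\begin{equation}\label{eq:main}
\max\left\{\half\|J\|_{L^1}^2,\ c\,\|J\|_{h^{1,1}}\right\}\ \le\ \cK(J)\ \le\ \half\left(\|J\|_{L^1}+C\,\|J\|_{h^{1,1}}^{1/2}\right)^2 .
\end{equation}
Here $\|J\|_{h^{1,1}}$ is the norm of $J$ and $\nabla J$ in the local Hardy space, a space slightly smaller than $L^1$, and the positive constants $c,C$ do not depend on $J$. The lower bound shows that no choice of time dependence recovers the quadratic cost of \cite{BCCK}. The upper bound shows that the lower bound is optimal up to a constant factor, for all currents at once.

\subsection{Historical overview of stochastic pumps and their cost}

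A survey of ratchets may be found in \cite{Reimann}. On the circle, formulas for the pumped current were given in \cite{Parrondo} for slow driving and in \cite{HorowitzJarzynski} for general driving. For Markov chains it is shown in \cite{RSJ} that a pump can reproduce the average occupation, current and entropy production of a non-equilibrium steady state.

The work closest to ours is that of Busiello, Jarzynski and Raz \cite{BJR}. They prove that for a diffusion on the circle a time periodic potential can produce any average density and current, with entropy production arbitrarily close to that of the corresponding steady state. Their nearly optimal protocols translate a sharply peaked density. Rigid translation also emerges as a design principle in the recent study \cite{WarehamSivak}. The general lower bound for entropy production in terms of a current is quadratic \cite{DechantSasa}, and it corresponds to the term $\half\|J\|_{L^1}^2$ in \eqref{eq:main}, which is therefore not new. For the different task of steering the distribution of a Markov chain, conservative forces are optimal within a factor of two \cite{MeerDechant}.

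These results concern entropy production, and by that measure little is lost in using potential forces. The control cost of \cite{BCCK} is the relative entropy with respect to the uncontrolled process, and it also charges for holding the density in shape. We are not aware of earlier work which determines the order of this cost for pumps, or which identifies the currents that can be pumped at finite cost in dimension two or higher.

\subsection{Vorticity and Fisher information}

Under a potential force the current has the form $\rho\nabla S$ at each instant. The running cost splits into a kinetic energy and a Fisher information, as is familiar from Schr\"odinger bridges \cite{CGP}. Their sum is the Dirichlet energy of the Madelung wave function $\sqrt\rho\,e^{iS}$ \cite{Madelung,KMM}. The vorticity of the current is twice the Jacobian of this function, so it lies in the Hardy space by the theorem of Coifman, Lions, Meyer and Semmes \cite{CLMS}. This gives the lower bound.

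Most of the work goes into the converse. Every function in the Hardy space is a sum of Jacobians \cite{CLMS}, but in a pump $\rho$ and $S$ cannot be chosen independently: $S$ is determined by $\partial_t\rho$ through an elliptic equation. Moreover, the total time available for the different summands is limited. We use two kinds of periodic motion. Small oscillations of a concentrated density produce the fine structure of $J$, and transport of a concentrated density along closed curves produces its coarse structure. The errors in both constructions are absorbed with the help of the estimate behind the lower bound. The use of sinusoids is borrowed from nonholonomic control \cite{MurraySastry}, the algebraic solution of an underdetermined linear equation follows an idea of Gromov \cite[Section 2.3.8]{Gromov}, and the second construction combines the moving peak of \cite{BJR} with de Rham's regularization of currents \cite{deRham}.

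\subsection{Outline and aims of this paper}

Section~\ref{sec:setting} states the control problem, and Section~\ref{sec:paths} turns it into a problem about paths of densities. The lower bound in \eqref{eq:main} is proved in Section~\ref{sec:lower}. There we also show that a controller restricted to potential forces gains nothing at all from a weak vector potential. The upper bound is proved in Section~\ref{sec:upper}.

In Section~\ref{sec:torus} we fix only the flux, for Brownian motion on a flat torus without state dependent cost, and obtain exact values. For example, on a circle of length $L$ the mean velocity $v$ costs $\pi|v|/L$ if $|v|\le\pi/L$, and $\half v^2+\half(\pi/L)^2$ otherwise, whereas with unrestricted controls it costs $\half v^2$. Section~\ref{sec:discussion} contains a short discussion. The appendices collect the facts on Hardy spaces that we use (Appendix~\ref{app:hardy}) and prove a decomposition lemma (Appendix~\ref{app:atoms}).

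\subsection{Notation}

We identify vector fields with $1$-forms through the metric. So $d\xi$ is the vorticity of a vector field $\xi$, we have $\div\xi=-\delta\xi$, and $\delta\varphi$ is a divergence free vector field for every $2$-form $\varphi$. On functions $\Delta=\div\nabla$. We write $|\cdot|$ for the pointwise norm, $dx$ for the volume, and $(\xi,\xi')=\int_M\langle\xi,\xi'\rangle\,dx$. The space of smooth vector fields is $\mathfrak X(M)$. A \emph{density} is a smooth, strictly positive function with integral one.

The local Hardy space $h^1$ is defined in Appendix~\ref{app:hardy}, whose statements are referred to as (H1)--(H3). It satisfies $L^2\subset h^1\subset L^1$. For a distributional vector field $J$ we put
\[
\|J\|_{h^{1,1}}=\|J\|_{h^1}+\|\nabla J\|_{h^1}.
\]
A norm is infinite if its argument is not in the corresponding space. The letters $c$ and $C$ denote positive constants which depend only on the data $(M,g,U,V)$ of the next section, and which may change from line to line.

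\section{Problem setting}\label{sec:setting}

The state space is a smooth, compact, connected, oriented Riemannian manifold $(M,g)$ without boundary, of dimension $n\ge1$. Fix $U,V\in C^\infty(M)$ and put $b=-\half\nabla U$. The uncontrolled diffusion has generator $\half\Delta+b$ and is reversible. The function $V$ is the state dependent cost.

Let $E_0$ be the lowest eigenvalue of $-\half\Delta+W$, where $W=V+\half|b|^2+\half\div b$, and let $m$ be the density for which $\sqrt m$ is a corresponding eigenfunction. Then $E_0$ is the least long term average cost when no current is prescribed, and $m$ is the optimal density; see \cite[Section 6.1]{BCCK} or Lemma~\ref{lem:cost} below. If $V=0$, then $E_0=0$ and $m$ is proportional to $e^{-U}$.

\begin{definition}
A \emph{protocol} consists of an initial density $\rho_0$ and a smooth function $\Phi$ on $[0,\infty)\times M$. Let $X$ be the diffusion with initial density $\rho_0$ and generator $\half\Delta+b+u_t$, where $u_t=\nabla\Phi_t$. Let $\rho_t$ be the density of $X_t$, and let
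\[
J_t=-\half\nabla\rho_t+\rho_t(b+u_t)
\]
be its current density. The \emph{excess cost} of the protocol is
\begin{equation}\label{eq:excess}
\limsup_{T\to\infty}\frac1T\,\E\int_0^T\left\{V(X_t)+\half|u_t(X_t)|^2\right\}dt-E_0 .
\end{equation}
The protocol \emph{sustains} $J$ if $\frac1T\int_0^TJ_t\,dt\to J$ in the sense of distributions as $T\to\infty$.
\end{definition}

Since $\partial_t\rho_t+\div J_t=0$, a sustained current is divergence free. As in \cite[Section 3]{BCCK}, we have $\E\int_0^T\langle A(X_t),\circ\,dX_t\rangle=\int_0^T(A,J_t)\,dt$ for $A\in\mathfrak X(M)$. So $J$ records the long term averages of the expected line integrals along $X$.

\begin{problem}\label{prob:main}
Given a divergence free distributional vector field $J$, find the infimum $\cK(J)$ of the excess cost over all protocols which sustain $J$. The infimum of the empty set is $+\infty$.
\end{problem}

\begin{remark}
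It matters that $\Phi$ is deterministic. A controller who observes $X_t$ before choosing $\Phi_t$ can imitate any vector field at the observed point.
\end{remark}

\section{Reformulation in terms of paths of densities}\label{sec:paths}

For a density $\rho$ and $S\in C^\infty(M)$ define the \emph{kinetic energy} and the \emph{Fisher information} by
\[
\cE(\rho,S)=\half\int_M|\nabla S|^2\rho\,dx,\qquad
\cF(\rho)=\half\int_M\big|\nabla\sqrt{\rho/m}\big|^2\,m\,dx .
\]
Note that $\cF(\rho)\le C(1+\int_M|\nabla\rho|^2/\rho\,dx)$.

\begin{lemma}\label{lem:cost}
Let $\rho$ be a density, let $u\in\mathfrak X(M)$, and put $J=-\half\nabla\rho+\rho(b+u)$. Then
\[
\int_M\left(V+\half|u|^2\right)\rho\,dx=E_0+\cF(\rho)+\int_M\frac{|J|^2}{2\rho}\,dx+\half\big(J,\nabla(\log\rho+U)\big).
\]
\end{lemma}

\begin{proof}
Expand the square of $u=J/\rho+\half\nabla(\log\rho+U)$. With $\phi=\sqrt\rho$, the terms which do not contain $J$ add up to
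\[
\int_M\left\{V\phi^2+\half|\nabla\phi-\phi b|^2\right\}dx=\int_M\left\{\half|\nabla\phi|^2+W\phi^2\right\}dx .
\]
Substituting $W=E_0+\Delta\sqrt m/(2\sqrt m)$ and integrating by parts gives $E_0+\cF(\rho)$.
\end{proof}

If $\div J=0$ the last term in the lemma vanishes. The value of the unrestricted problem \cite[Problem 6.1]{BCCK} is therefore $E_0+\cK_0(J)$, where
\begin{equation}\label{eq:K0}
\cK_0(J)=\inf_\rho\left\{\cF(\rho)+\int_M\frac{|J|^2}{2\rho}\,dx\right\},\qquad
\half\|J\|_{L^1}^2\le\cK_0(J)\le\int_M\frac{|J|^2}{2m}\,dx .
\end{equation}

By a \emph{path} we mean a family of densities $\rho_t$ which is smooth in $(t,x)$. A path determines a smooth function $S_t$, uniquely up to a function of time, through the elliptic equation
\begin{equation}\label{eq:continuity}
\partial_t\rho_t+\div(\rho_t\nabla S_t)=0 .
\end{equation}
The relation $\Phi_t=S_t+\half(\log\rho_t+U)$ shows that paths on $[0,\infty)$ and protocols amount to the same thing, and that $J_t=\rho_t\nabla S_t$. By Lemma~\ref{lem:cost}, the excess cost equals
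\begin{equation}\label{eq:pathcost}
\limsup_{T\to\infty}\frac1T\left[\int_0^T\left\{\cE(\rho_t,S_t)+\cF(\rho_t)\right\}dt+\half H(\rho_T)\right],
\qquad H(\rho)=\int_M(\log\rho+U)\rho\,dx .
\end{equation}
The functional $H$ is bounded from below.

We will often use the following energy estimate, obtained by testing against $S$:
\begin{equation}\label{eq:energy}
\div(\rho\nabla S+\xi)=0\quad\Longrightarrow\quad\cE(\rho,S)\le\int_M\frac{|\xi|^2}{2\rho}\,dx .
\end{equation}

\section{Fixed current density -- the lower bound}\label{sec:lower}

For $R\ge1$ and a vector field $\xi$, not necessarily divergence free, put
\[
\|\xi\|_{(R)}=\|d(\xi/m)\|_{h^1}+R\,\|\xi\|_{L^1}.
\]
Define $\Pi\xi=\xi-m\nabla f$, where $\div(m\nabla f)=\div\xi$. Then $\Pi$ is a pseudodifferential operator of order zero. It projects onto the divergence free fields and annihilates all fields $m\nabla f$.

\begin{lemma}\label{lem:elliptic}
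We have $\|\Pi\xi\|_{h^{1,1}}\le C\|\xi\|_{(1)}$. Smooth divergence free fields are dense among the divergence free fields in $h^{1,1}$.
\end{lemma}

\begin{proof}
The operator $\mathcal D\xi=(d(\xi/m),\div\xi)$ has an injective principal symbol. Hence $I=Q\mathcal D+Z$, with $Q$ of order $-1$ and $Z$ smoothing. Applying this to $\Pi\xi$ gives
\[
\Pi\xi=Q\big(d(\xi/m),0\big)+Z\Pi\xi .
\]
The operators $Q$ and $\nabla Q$ are bounded on $h^1$ by (H1), and the smoothing operator $Z\Pi$ maps $L^1$ into $C^1$. This proves the estimate. In particular $\Pi$ is bounded on $h^{1,1}$, and the second claim follows by applying $\Pi$ to smooth approximations.
\end{proof}

Let $\gamma>0$ be the largest constant such that $\gamma\int_Mf^2m\,dx\le\int_M|\nabla f|^2m\,dx$ whenever $\int_Mfm\,dx=0$.

\begin{lemma}\label{lem:basic}
Let $\rho$ be a density and $S\in C^\infty(M)$. Write $\cE=\cE(\rho,S)$ and $\cF=\cF(\rho)$. Then $\|\rho\nabla S\|_{L^1}\le\sqrt{2\cE}$, and
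\begin{align}
\|\rho\nabla S\|_{(R)}&\le C\sqrt{\cE}\,\big(\sqrt{\cF}+R\big),\label{eq:basicR}\\
\|\Pi(\rho\nabla S)\|_{h^{1,1}}&\le C\sqrt{\cE\cF}.\label{eq:basicPi}
\end{align}
If $A\in\mathfrak X(M)$ satisfies $\div(mA)=0$, then
\begin{equation}\label{eq:basicA}
|(A,\rho\nabla S)|\le2\gamma^{-1/2}\|A\|_{L^\infty}(\cE+\cF).
\end{equation}
\end{lemma}

\begin{proof}
The $L^1$ bound is the Cauchy--Schwarz inequality. For $\theta>0$ define real functions $f_1,f_2$ by $f_1+if_2=\sqrt{\rho/m}\,e^{i\theta S}$. Then
\[
\theta\rho\nabla S=m(f_1\nabla f_2-f_2\nabla f_1),\qquad
\half\int_M\left(|\nabla f_1|^2+|\nabla f_2|^2\right)m\,dx=\cF+\theta^2\cE .
\]
Let $\tilde f_k=f_k-\int_Mf_km\,dx$ and $\xi=m(\tilde f_1\nabla f_2-\tilde f_2\nabla f_1)$. The difference $\xi-\theta\rho\nabla S$ has the form $m\nabla f$. Therefore
\[
\Pi\xi=\theta\,\Pi(\rho\nabla S),\qquad d(\xi/m)=\theta\,d(\rho\nabla S/m)=2\,df_1\wedge df_2 ,
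\]
and $(A,\xi)=\theta(A,\rho\nabla S)$ if $\div(mA)=0$. By the definition of $\gamma$ and by (H3),
\[
\|\xi\|_{L^1}\le2\gamma^{-1/2}(\cF+\theta^2\cE),\qquad\|d(\xi/m)\|_{h^1}\le C(\cF+\theta^2\cE).
\]
Taking $\theta=1$ gives \eqref{eq:basicA}. Dividing by $\theta$ and taking the infimum over $\theta$ gives \eqref{eq:basicR} and, with Lemma~\ref{lem:elliptic}, also \eqref{eq:basicPi}.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
In the setting of Section~\ref{sec:setting}, every divergence free distributional vector field $J$ satisfies
\[
\cK(J)\ge\max\left\{\half\|J\|_{L^1}^2,\ c\,\|J\|_{h^{1,1}}\right\}.
\]
\end{theorem}

\begin{proof}
Consider a protocol which sustains $J$ and has excess cost $\kappa<\infty$. Put $J^T=\frac1T\int_0^TJ_t\,dt$. Since $H$ is bounded from below, \eqref{eq:pathcost} gives $\limsup\frac1T\int_0^T(\cE+\cF)\,dt\le\kappa$. By Lemma~\ref{lem:basic},
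\[
\limsup_{T\to\infty}\|\Pi J^T\|_{h^{1,1}}\le C\kappa,\qquad\limsup_{T\to\infty}\|J^T\|_{L^1}^2\le2\kappa .
\]
Both $J^T$ and $\Pi J^T$ converge to $J=\Pi J$ as distributions. By (H1), $\|J\|_{h^{1,1}}\le C\kappa$. In particular $J\in L^1$, and testing against smooth fields gives $\|J\|_{L^1}^2\le2\kappa$.
\end{proof}

\begin{remark}
The entropy production rate is $4\cE$. The same proof shows that $\|J\|_{h^{1,1}}^2$ is at most a constant times the product of the upper time averages of $\cE$ and $\cF$, when these are finite. A pump with bounded entropy production can therefore sustain a finely structured current only by keeping a large Fisher information.
\end{remark}

\subsection{Weak vector potentials}

In \cite[Section 4]{BCCK} the current is not prescribed. It is influenced instead through a term $\int_0^T\langle A(X_t),\circ\,dX_t\rangle$ in the cost. Adding a gradient to $A$ does not change the long term average, so we may assume $\div(mA)=0$. With unrestricted controls, the choice $\rho=m$, $J=-mA$ has excess cost $-\half\int_M|A|^2m\,dx$, which is negative unless $A=0$. With potential forces there is a threshold.

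\begin{corollary}\label{cor:threshold}
Suppose $A\in\mathfrak X(M)$, $\div(mA)=0$ and $\|A\|_{L^\infty}\le\half\sqrt\gamma$. If $\int_0^T\langle A(X_t),\circ\,dX_t\rangle$ is added under the expectation in \eqref{eq:excess}, then the static protocol $\rho_t=m$, of excess cost zero, remains optimal among all protocols.
\end{corollary}

\begin{proof}
By \eqref{eq:basicA}, $\cE+\cF+(A,J_t)\ge0$ at all times. Now use \eqref{eq:pathcost}.
\end{proof}

The factor $\half$ cannot be increased. On a circle of length $L$ with $U=V=0$ we have $\half\sqrt\gamma=\pi/L$, and by Theorem~\ref{thm:rectangular} a pump profits from every constant $A$ with $|A|>\pi/L$.

\section{Fixed current density -- the upper bound}\label{sec:upper}

\subsection{The dual problem}

A \emph{cycle} is a path which is periodic in time. A bar denotes the average over one period. The mean current $\bar J$ of a cycle is smooth and divergence free. For $A\in\mathfrak X(M)$ define
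\[
\Lambda(A)=\sup_{\text{cycles}}\left\{(A,\bar J)-\bar\cE-\bar\cF\right\}.
\]
The constant cycle $m$ and the bound $\|\bar J\|_{L^1}^2\le2\bar\cE$ show that $0\le\Lambda(A)\le\half\|A\|_{L^\infty}^2$.

\begin{lemma}\label{lem:dual}
For divergence free $J$ we have $\cK(J)\le\sup_{A\in\mathfrak X(M)}\{(A,J)-\Lambda(A)\}$.
\end{lemma}

\begin{proof}
Call the supremum $\kappa$, and assume it is finite. Let $\mathcal Z$ be the set of pairs $(\bar J,e)$, where $\bar J$ is the mean current of a cycle with $\bar\cE+\bar\cF\le e$. We give distributions their weak topology.

One can pass smoothly from a cycle $\rho$ to a cycle $\rho'$ along $(1-\chi(t))\rho_t+\chi(t)\rho'_{t-1}$, $0\le t\le1$, where $0\le\chi\le1$, $\chi=0$ near $0$ and $\chi=1$ near $1$. Running through two cycles many times each, with fixed transitions between them, shows that the closure of $\mathcal Z$ is convex.

Suppose $(J,\kappa)$ is not in this closure. By the Hahn--Banach theorem there are $A\in\mathfrak X(M)$ and $s\ge0$ with
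\[
(A,J)-s\kappa>\sup_{(\bar J,e)\in\mathcal Z}\{(A,\bar J)-se\}.
\]
If $s>0$, then $(A/s,J)-\Lambda(A/s)>\kappa$. If $s=0$, then $(\theta A,J)-\Lambda(\theta A)\to\infty$ as $\theta\to\infty$. Both contradict the definition of $\kappa$.

The currents in $\mathcal Z\cap\{e<\kappa+1\}$ are bounded in $L^1$, and the weak topology is metrizable on bounded sets of measures. Hence there is a sequence of cycles with $\bar J_k\to J$ and $\limsup(\bar\cE_k+\bar\cF_k)\le\kappa$. We concatenate them. Let $M_k$ be an upper bound for the duration, for $\int(\cE+\cF+\|J_t\|_{L^1})\,dt$ and for $\max|H|$, taken over the transition into the $k$-th cycle followed by one period of that cycle. Repeat the $k$-th cycle for a time of at least $k(M_1+\dots+M_{k+1})$. Then the transitions, the last incomplete period and the term $H(\rho_T)$ all contribute $o(T)$. The resulting path sustains $J$, and \eqref{eq:pathcost} is at most $\kappa$.
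\end{proof}

We now fix $A\in\mathfrak X(M)$ and estimate $(A,J)$ in terms of $\Lambda(A)$. Let $r_0\le\half$ be a radius depending only on $(M,g)$, so small that normal coordinates on balls of radius $10r_0$ exist and are uniformly close to Euclidean, and that the smallness conditions mentioned below hold. Put
\[
R=R_0+\sqrt{\Lambda(A)},
\]
where the constant $R_0\ge1/r_0$ will be chosen in Proposition~\ref{prop:key}. Until then, no constant $C$ depends on $R_0$. Define
\[
N=\sup\left\{(A,\xi):\xi\in\mathfrak X(M),\ \div\xi=0,\ \|\xi\|_{(R)}\le1\right\}.
\]
This number is finite, since $N\le\|A\|_{L^\infty}/R$. We will bound it independently of $A$.

Replacing a cycle $\rho_t$ by $\rho_{\theta t}$, $\theta\ne0$, multiplies $\bar J$ by $\theta$ and $\bar\cE$ by $\theta^2$, and leaves $\bar\cF$ unchanged. So $\theta(A,\bar J)\le\theta^2\bar\cE+\bar\cF+R^2$ for all $\theta$, and every cycle satisfies
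\begin{equation}\label{eq:test}
|(A,\bar J)|\le2\sqrt{\bar\cE}\,\big(\sqrt{\bar\cF}+R\big).
\end{equation}

\subsection{Oscillating densities}

Fix the exponent $p=2n$.

\begin{definition}
For $0<r\le r_0$, an \emph{$r$-atom} is a $2$-form $\varphi\in W^{2,p}$ with compact support in an open ball of radius $r$, such that
\begin{equation}\label{eq:atom}
\|\nabla^k\varphi\|_{L^p}\le r^{2-k-n+n/p},\qquad k=0,1,2 .
\end{equation}
\end{definition}

For $n=1$ all atoms vanish, and this subsection may be skipped. The first lemma writes $\delta\varphi$ in the form in which mean currents of small oscillations appear.

\begin{lemma}\label{lem:algebra}
Let $\varphi$ be a smooth $r$-atom supported in $B(x_0,r)$. There are smooth functions $\alpha_j,\beta_j$, $j=1,\dots,4n$, compactly supported in $B(x_0,4r)$, such that
\begin{equation}\label{eq:algebra}
\sum_j\left(\Delta\alpha_j\,\nabla\beta_j+\alpha_j\,\nabla\Delta\beta_j\right)=r^n\,\delta\varphi ,
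\end{equation}
and such that each function $\zeta$ among them satisfies
\begin{equation}\label{eq:zeta}
|\nabla\zeta|\le Cr,\qquad|\Delta\zeta|\le C,\qquad\int_M|\nabla\Delta\zeta|^2\,dx\le Cr^{n-2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega$ be the $1$-form $r^{n-2}\delta\varphi$. In the rest of the proof we use the metric $r^{-2}g$ and its normal coordinates $x^1,\dots,x^n$ at $x_0$, and write $B_s$ for the ball of radius $s$. On $B_5$ the metric is uniformly elliptic with uniformly bounded derivatives. The form $\omega=\sum_k\omega_k\,dx^k$ is supported in $B_1$, and $\|\omega\|_{W^{1,p}}\le C$. Put
\[
D_\beta\alpha=\Delta\alpha\,d\beta+\alpha\,d\Delta\beta .
\]
It suffices to solve $\sum_jD_{\beta_j}\alpha_j=\omega$ with functions in $C_c^\infty(B_4)$ which are bounded in $W^{3,p}$. Indeed, multiplying them by $r^2$ gives \eqref{eq:algebra} for the original metric, and \eqref{eq:zeta} follows since $W^{3,p}\subset C^2\cap W^{3,2}$.

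We first reduce to a more regular right hand side. Solve $\Delta w_k=\omega_k$ in $B_4$ with zero boundary values, so that $\|w_k\|_{W^{3,p}}\le C$. Fix $\chi\in C_c^\infty(B_3)$ with $\chi=1$ on $B_2$. Then
\[
\omega':=\omega-\sum_kD_{x^k}(\chi w_k)=-\sum_k\left\{\big(2\langle\nabla\chi,\nabla w_k\rangle+w_k\Delta\chi\big)\,dx^k+\chi w_k\,d\Delta x^k\right\}.
\]
Each $w_k$ is harmonic outside $B_1$. By interior estimates $\|\omega'\|_{W^{3,p}}\le C$.

Next, any two smooth functions $s$ and $f$ satisfy
\begin{equation}\label{eq:identity}
D_s(3s^2f)-D_{s^2}(3sf)+D_{s^3}f=12\,|\nabla s|^2f\,ds .
\end{equation}
To see this, take a compactly supported smooth vector field $\xi$. Then $(\xi,D_\beta f)=\int f\,L\beta\,dx$, where $L\beta=\Delta\langle\xi,\nabla\beta\rangle+\langle\xi,\nabla\Delta\beta\rangle$. The left hand side of \eqref{eq:identity}, paired with $\xi$, is thus
\[
\int f\left\{3s^2Ls-3sL(s^2)+L(s^3)\right\}dx .
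\]
Since $L1=0$, the expression in braces at a point $y$ is the value of $L[(s-s(y))^3]$ at $y$. Only the third order part of $L$ contributes, and it gives $12|\nabla s|^2\langle\xi,\nabla s\rangle$. This proves \eqref{eq:identity}.

Apply \eqref{eq:identity} with $s=x^k$ and $f=\omega'_k/(12|\nabla x^k|^2)$, for $k=1,\dots,n$. Altogether $\omega$ is now a sum of $4n$ terms $D_\beta\alpha$, where $\alpha$ is supported in $B_3$ and bounded in $W^{3,p}$, and $\beta$ is a monomial. Multiplying each $\beta$ by a fixed function in $C_c^\infty(B_4)$ which equals one on $B_3$ does not change these terms.
\end{proof}

\begin{lemma}\label{lem:oscillate}
There is a constant $\eps_0\in(0,1)$ such that for all $0<\eps\le\eps_0$ and every $r$-atom $\varphi$,
\[
|(A,\delta\varphi)|\le C(\eps^{-1}+\eps N)(1+rR).
\]
\end{lemma}

\begin{proof}
By approximation we may assume that $\varphi$ is smooth. Let it be supported in $B(x_0,r)$. Choose a smooth $0\le\chi\le1$, supported in $B(x_0,5r)$ and equal to one on $B(x_0,4r)$, with $|\nabla\chi|\le C/r$. Let $\rho_*$ be the density proportional to $(\chi+r^{n/2})^2$. On $B(x_0,4r)$ it equals a constant $c_*$ with $c\le c_*r^n\le C$, and $\cF(\rho_*)\le Cr^{-2}$.

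With the functions of Lemma~\ref{lem:algebra}, set
\[
\zeta_t=\sum_{j=1}^{4n}j^{-1/2}\left(\alpha_j\cos jt+\beta_j\sin jt\right),\qquad\rho_t=\rho_*+\eps c_*\Delta\zeta_t .
\]
By \eqref{eq:zeta}, for a suitable $\eps_0$ and all $\eps\le\eps_0$ this is a cycle with $\half\rho_*\le\rho_t\le2\rho_*$ and $\cF(\rho_t)\le Cr^{-2}$. Also $|\rho_t-\rho_*|\le C\eps\rho_*$.

We drop the index $t$ and write the solution of \eqref{eq:continuity} as $S=S^0+S^1$, where $S^0=-\eps\,\partial_t\zeta$. Since $\partial_t\rho+\div(\rho_*\nabla S^0)=0$, the field $\rho\nabla S^1+(\rho-\rho_*)\nabla S^0$ is divergence free. By \eqref{eq:zeta} and \eqref{eq:energy},
\begin{equation}\label{eq:S01}
\cE(\rho,S^0)\le C\eps^2r^2,\qquad\cE(\rho,S^1)\le C\eps^4r^2 .
\end{equation}
Hence \eqref{eq:test} gives
\begin{equation}\label{eq:oscillate-test}
|(A,\bar J)|\le C\eps(1+rR).
\end{equation}

We now compute $\bar J$. The average of $S^0$ is zero, and different frequencies are orthogonal. Using \eqref{eq:algebra},
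\[
\overline{\rho\nabla S^0}=-\half\eps^2c_*\sum_j\left(\Delta\alpha_j\nabla\beta_j-\Delta\beta_j\nabla\alpha_j\right)
=-\half\eps^2c_*\Big(r^n\delta\varphi-\nabla\sum_j\alpha_j\Delta\beta_j\Big).
\]
With $f=\overline{S^1}+\half\eps^2\sum_j\alpha_j\Delta\beta_j$ and $\xi=\overline{(\rho-\rho_*)\nabla S^1}$, we obtain
\begin{equation}\label{eq:Jbar}
\bar J=-\half\eps^2c_*r^n\,\delta\varphi+(\rho_*\nabla f+\xi).
\end{equation}
The error term in brackets is divergence free, because the other two terms are. By \eqref{eq:S01} and Jensen's inequality, $\int_M|\xi|^2/\rho_*\,dx\le C\eps^6r^2$. So $\cE(\rho_*,f)\le C\eps^6r^2$ by \eqref{eq:energy}, and \eqref{eq:basicR} yields
\[
\|\rho_*\nabla f\|_{(R)}\le C\eps^3(1+rR).
\]
To estimate $\xi$, write $\rho-\rho_*=(\eps/\eps_0)(\hat\rho-\rho_*)$, where $\hat\rho=\rho_*+\eps_0c_*\Delta\zeta$. The densities $\hat\rho$ and $\rho_*$ are at most $4\rho$ and have Fisher information at most $Cr^{-2}$. Applying \eqref{eq:basicR} to $\hat\rho\nabla S^1$ and to $\rho_*\nabla S^1$, and averaging, gives $\|\xi\|_{(R)}\le C\eps^3(1+rR)$.

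Pair \eqref{eq:Jbar} with $A$. By \eqref{eq:oscillate-test} and the definition of $N$ we find $\eps^2|(A,\delta\varphi)|\le C(\eps+\eps^3N)(1+rR)$.
\end{proof}

\subsection{Moving densities}

Choose smooth vector fields $\sigma_1,\dots,\sigma_\nu$ with $\sum_i\sigma_i\otimes\sigma_i=g^{-1}$, as in \cite[Section 2]{BCCK}. For $z\in\R^\nu$ put
\[
\Theta_z(y)=\exp_y\Big(\sum_iz^i\sigma_i(y)\Big).
\]
We take $r_0$ so small that $\Theta_z$ is a diffeomorphism with Lipschitz constant at most $2$ for $|z|\le r_0$. Let $\eta$ be the square of a smooth radial function with compact support in the open unit ball of $\R^\nu$, normalized to have integral one. For $0<\ell\le r_0$ define
\[
\eta_\ell(z)=\ell^{-\nu}\eta(z/\ell),\qquad A_\ell=\int\eta_\ell(z)\,\Theta_z^*A\,dz ,
\]
where $\Theta_z^*$ is the pull-back of forms.

\begin{lemma}\label{lem:move}
For $0<\ell\le r_0$ and every smooth divergence free $J$,
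\[
|(A_\ell,J)|\le Q_\ell\,\|J\|_{L^1},\qquad\text{where}\quad Q_\ell=\sqrt2\,R+C\ell^{-1}+C(1+N)(1+\ell R).
\]
\end{lemma}

\begin{proof}
For $y\in M$ and $v\in T_yM$ with $|v|\le1$, define a function $\mu\ge0$ and a vector field $j$ by
\[
\int_Mf\mu\,dx=\int\eta_\ell(z)f(\Theta_zy)\,dz,\qquad(\xi,j)=\int\eta_\ell(z)\,\langle\xi(\Theta_zy),D\Theta_z(y)v\rangle\,dz .
\]
Then $(A,j)=\langle A_\ell(y),v\rangle$. If $y$ moves with velocity $v$, then $\partial_t\mu+\div j=0$.

Let $w$ denote normal coordinates at $y$. After a rotation of $\R^\nu$ we may write $z=(w,z')$, where $\Theta_z(y)$ is the point with coordinates $w$. So
\[
\mu(w)=(\det g(w))^{-1/2}\int\eta_\ell(w,z')\,dz' .
\]
This function is smooth, also in $y$, and it is supported in $B(y,\ell)$. We have $|j|\le(1+C\ell)\mu$, and $\int_{\{\mu>0\}}|\nabla\mu|^2/\mu\,dx\le C\ell^{-2}$ by the Cauchy--Schwarz inequality in $z'$.

Let $S^0$ be a smooth function supported in $B(y,2\ell)$, equal to $v\cdot w$ on $B(y,\ell)$, with $|\nabla S^0|\le C$. The field $e=j-\mu\nabla S^0$ is given in coordinates by
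\[
e(w)=(\det g(w))^{-1/2}\int\eta_\ell(z)\,q(z)\,dz',\qquad q(z)=D\Theta_z(y)v-\nabla(v\cdot w)(\Theta_zy).
\]
Here $q(0)=0$ and the first derivatives of $q$ are bounded. Therefore
\[
|e|\le C\ell\mu\le C\ell^{1-n},\qquad|\nabla e|\le C\ell^{-n}.
\]
In a chart containing $B(y,\ell)$, the components of $d(e/m)$ have integral zero, are bounded by $C\ell^{-n}$, and are supported in a ball of radius $C\ell$. By (H2) they are bounded in $h^1$, so $\|e\|_{(R)}\le C(1+\ell R)$.

Now let $y(t)$ be a smooth periodic curve with velocity $v(t)$, $|v(t)|\le1$, and consider the cycle
\[
\rho=(1-\ell)\mu+\ell m .
\]
By convexity of the Fisher information, $\cF(\rho)\le C\ell^{-2}$. By \eqref{eq:continuity}, the field
\begin{equation}\label{eq:move-error}
\rho\nabla S-(1-\ell)j=\rho\nabla(S-S^0)+\xi,\qquad\text{where }\xi=\ell m\nabla S^0-(1-\ell)e,
\end{equation}
is divergence free at each time. Applying \eqref{eq:energy} to both sides of \eqref{eq:move-error} gives
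\[
\cE(\rho,S)\le\half(1+C\ell),\qquad\cE(\rho,S-S^0)\le C(\ell^{n+1}+\ell^2)\le C\ell^2 .
\]
Since $\nabla S^0$ is closed, $\|\xi\|_{(R)}\le C(1+\ell R)$. Together with \eqref{eq:basicR}, this shows that the field \eqref{eq:move-error} has $\|\cdot\|_{(R)}$-norm at most $C(1+\ell R)$. By \eqref{eq:test} and the definition of $N$,
\[
(1-\ell)\left|\overline{\langle A_\ell(y),v\rangle}\right|\le\sqrt2\,(1+C\ell)(R+C\ell^{-1})+CN(1+\ell R).
\]
A closed curve made of finitely many regular arcs has a smooth parametrization with speed at most one and period arbitrarily close to its length; it suffices to slow down to a halt at the corners. So the integral of $A_\ell$ over any such curve is at most $Q_\ell$ times its length in absolute value.

Follow the flow of $J$ from $x$ for a time $T$, close the orbit by a minimizing geodesic, and apply this bound. Integrate over $x\in M$. Since the flow preserves volume, we get $T|(A_\ell,J)|\le Q_\ell T\|J\|_{L^1}+O(1)$ as $T\to\infty$.
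\end{proof}

\subsection{Combining the two scales}

The difference $A-A_\ell$ is controlled by atoms of radius at most $\ell$. This is the content of the next lemma, which is proved in Appendix~\ref{app:atoms}.

\begin{lemma}\label{lem:decomposition}
Let $0<\ell\le r_0$ and $N'\ge0$. Suppose $|(A,\delta\varphi)|\le N'$ for all $r$-atoms $\varphi$ with $r\le\ell$. Then every smooth divergence free $J$ satisfies $|(A-A_\ell,J)|\le CN'\|J\|_{h^{1,1}}$.
\end{lemma}

\begin{proposition}\label{prop:key}
The constant $R_0$ can be chosen independently of $A$ in such a way that, for all $0<\ell\le r_0$ and all divergence free $J\in h^{1,1}$,
\[
|(A,J)|\le\big(\sqrt2\,R+C\ell^{-1}\big)\|J\|_{L^1}+C(1+\ell R)\|J\|_{h^{1,1}} .
\]
\end{proposition}

\begin{proof}
For smooth $J$ and $\eps\le\eps_0$, Lemmas~\ref{lem:oscillate}, \ref{lem:move} and~\ref{lem:decomposition} give
\begin{equation}\label{eq:combined}
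|(A,J)|\le Q_\ell\|J\|_{L^1}+C(\eps^{-1}+\eps N)(1+\ell R)\|J\|_{h^{1,1}} .
\end{equation}
First take $\ell=1/R$. If $\|J\|_{(R)}\le1$, then $\|J\|_{L^1}\le1/R$, and $\|J\|_{h^{1,1}}\le C$ by Lemma~\ref{lem:elliptic}. The supremum of \eqref{eq:combined} over such $J$ yields
\[
N\le C\eps^{-1}+C(\eps+R_0^{-1})N .
\]
Fix $\eps$ and $R_0$ so that the coefficient of $N$ on the right is at most $\half$. As $N$ is finite, $N\le C$. Insert this into \eqref{eq:combined}, now with arbitrary $\ell$, and use $\|J\|_{L^1}\le C\|J\|_{h^{1,1}}$. The result extends to $J\in h^{1,1}$ by Lemma~\ref{lem:elliptic}.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
In the setting of Section~\ref{sec:setting}, every divergence free $J\in h^{1,1}$ is sustained by some protocol, and
\[
\cK(J)\le\half\left(\|J\|_{L^1}+C\,\|J\|_{h^{1,1}}^{1/2}\right)^2 .
\]
\end{theorem}

\begin{proof}
We may assume $J\ne0$. Write $s_0=\|J\|_{L^1}$ and $s_1=\|J\|_{h^{1,1}}$, so that $s_0\le Cs_1$. Choose $\ell=\min\{r_0,s_1^{-1/2}\}$. Then $\ell s_1\le\sqrt{s_1}$ and $s_0/\ell\le Cs_1+s_0\sqrt{s_1}$. Since $R=R_0+\sqrt{\Lambda(A)}$, Proposition~\ref{prop:key} gives, for every $A$,
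\begin{align*}
(A,J)-\Lambda(A)&\le\sqrt{\Lambda(A)}\,\big(\sqrt2\,s_0+C\sqrt{s_1}\big)-\Lambda(A)+Cs_1+Cs_0\sqrt{s_1}\\
&\le\tfrac14\big(\sqrt2\,s_0+C\sqrt{s_1}\big)^2+Cs_1+Cs_0\sqrt{s_1}.
\end{align*}
With a larger $C$, this is at most $\half(s_0+C\sqrt{s_1})^2$. Now apply Lemma~\ref{lem:dual}.
\end{proof}

\subsection{Comparison with unrestricted controls}

\begin{corollary}
A divergence free $J$ can be sustained at finite cost if and only if $J\in h^{1,1}$. If $J$ is smooth and non-zero, then
\[
\lim_{s\downarrow0}\frac{\cK(sJ)}{\cK_0(sJ)}=\infty,\qquad\lim_{s\to\infty}\frac{\cK(sJ)}{\cK_0(sJ)}=1 .
\]
\end{corollary}

\begin{proof}
The first claim and the first limit follow from \eqref{eq:main} and \eqref{eq:K0}. By \eqref{eq:main}, $s^{-2}\cK(sJ)\to\half\|J\|_{L^1}^2$ as $s\to\infty$. The same holds for $\cK_0$: in \eqref{eq:K0} take $\rho$ proportional to $(|J|^2+\eps)^{1/2}$, let $s\to\infty$, and then let $\eps\downarrow0$.
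\end{proof}

\begin{example}[Shear currents]
Let $M=(\R/2\pi\Z)^2$, $U=V=0$ and $J=f(x^1)\,\partial_2$. This is the stationary current of the control $u=J/m$. If $f(x^1)=\sin kx^1$ with an integer $k\ge1$, then $\cK_0(J)\le C$, whereas $ck\le\cK(J)\le Ck$. If $f(x^1)=\sum_{k\ge1}2^{-k}\sin 2^kx^1$, then $u$ is H\"older continuous with every exponent less than one. But $f'\notin L^1$, since its Fourier coefficients do not tend to zero. So no time dependent potential sustains this current at finite cost.
\end{example}

\section{Fixed flux on a flat torus -- the time dependent Schr\"odinger equation}\label{sec:torus}

In this section $M=\R^n/\Gamma$ for a lattice $\Gamma$, and $U=V=0$. Harmonic vector fields are constant, so prescribing the fluxes of \cite[Section 3.1]{BCCK} amounts to prescribing the \emph{mean velocity}
\[
v=\lim_{T\to\infty}\frac1T\int_0^T\!\!\int_MJ_t\,dx\,dt\in\R^n .
\]
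With unrestricted controls the least cost is $\half|v|^2$, attained by $u=v$.

\begin{problem}
Given $v\in\R^n$, find the infimum $K(v)$ of the excess cost over all protocols with mean velocity $v$.
\end{problem}

Let $\Gamma^*=\{k:k\cdot x\in2\pi\Z\text{ for all }x\in\Gamma\}$. The first \emph{Brillouin zone} is the polytope
\[
\cB=\left\{A\in\R^n:A\cdot k\le\half|k|^2\text{ for all }k\in\Gamma^*\right\}.
\]

\begin{theorem}\label{thm:brillouin}
On a flat torus with $U=V=0$ we have $K(v)\ge\max_{A\in\cB}A\cdot v$ for all $v\in\R^n$. For all $v$ in a neighbourhood of the origin equality holds, and the infimum is attained by a travelling wave $\Phi_t(x)=\Phi_0(x-At)$ with $A\in\partial\cB$.
\end{theorem}

\begin{proof}
Expand $\sqrt\rho\,e^{iS}=\sqrt m\sum_{k\in\Gamma^*}a_ke^{ik\cdot x}$, and recall that $m$ is constant. Then
\begin{equation}\label{eq:fourier}
\cE+\cF=\sum_k\half|k|^2|a_k|^2,\qquad\int_M\rho\nabla S\,dx=\sum_kk\,|a_k|^2 .
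\end{equation}
For $A\in\cB$ it follows that $\cE+\cF\ge A\cdot\int_MJ_t\,dx$ at all times. The lower bound follows from \eqref{eq:pathcost}.

Let $A\in\partial\cB$ maximize $A\cdot v$, and let $I$ be the set of non-zero $k\in\Gamma^*$ with $A\cdot k=\half|k|^2$. Since $|k|\le2|A|$ on $I$, this set lies in a finite set independent of $v$. By linear programming duality $v=\sum_{k\in I}c_kk$ with $c_k\ge0$. Then $\sum_I\half|k|^2c_k=A\cdot v$, so $c_k\le C|v|$. For small $v$ we may therefore put $c_0=1-\sum_Ic_k$, and we have
\begin{equation}\label{eq:nonvanishing}
\sum_{k\in I}\sqrt{c_k}<\sqrt{c_0}.
\end{equation}
Define
\[
\psi_t(x)=\sqrt m\,\Big(\sqrt{c_0}+\sum_{k\in I}\sqrt{c_k}\,e^{ik\cdot(x-At)}\Big).
\]
By \eqref{eq:nonvanishing} its real part is positive. So $\rho_t=|\psi_t|^2$ is a density, and $S_t=\arg\psi_t$ is a smooth real function on $M$. By the definition of $I$,
\[
i\,\partial_t\psi=-\half\Delta\psi ,
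\]
and this implies \eqref{eq:continuity}. The corresponding potential is $\Phi_t=\log|\psi_t|+\arg\psi_t$. As $H(\rho_t)$ is constant, \eqref{eq:fourier} shows that it has mean velocity $v$ and excess cost $A\cdot v$.
\end{proof}

\begin{remark}
As $v\to0$ these optimal waves do not slow down. Their velocity stays on $\partial\cB$, and their amplitude is of order $|v|^{1/2}$. In \cite[Section 6.1]{BCCK} a static gradient control leads to the stationary Schr\"odinger equation for $\sqrt\rho$. Here the time dependent equation takes its place.
\end{remark}

\begin{theorem}\label{thm:rectangular}
Let $\Gamma=L_1\Z\times\dots\times L_n\Z$ and $U=V=0$. Then $K(v)=\sum_iK_{L_i}(v_i)$ for all $v\in\R^n$, where
\[
K_L(s)=\begin{cases}\pi|s|/L&\text{if }|s|\le\pi/L,\\[2pt]\half s^2+\half(\pi/L)^2&\text{if }|s|\ge\pi/L.\end{cases}
\]
\end{theorem}

\begin{proof}
First let $n=1$, and put $a=\pi/L$. For a real number $A$ with $|A|\ge a$, let $\theta=a/|A|\le1$ and $\psi=\sqrt\rho\,e^{i\theta S}$. This is a function on the circle because $S$ is. The distance from $\theta A=\pm a$ to $\Gamma^*=2a\Z$ equals $a$, so
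\begin{equation}\label{eq:circle}
\int\left\{|(\sqrt\rho)'|^2+\rho\,(S'-A)^2\right\}dx\ge\int|\psi'-i\theta A\psi|^2\,dx\ge a^2\int\rho\,dx .
\end{equation}
Expanding the square and averaging over time gives $K(v)\ge Av-\half A^2+\half a^2$. Take $A=\pm a$ if $|v|\le a$, and $A=v$ otherwise. This proves $K\ge K_L$.

For the converse we may assume $v\ge0$. If $v<a$, use the wave from the previous proof with $A=a$, $I=\{2a\}$ and $c_{2a}=v/(2a)<\half$. It satisfies \eqref{eq:nonvanishing} and costs $av$.

If $v\ge a$, start from this wave for some mean velocity $v'\in(0,a)$. Its values of $\cE$ and $\cF$ are constant in time. Speeding it up by a factor $\theta>0$ gives mean velocity $\theta v'$ and cost $\theta^2\cE+\cF$. By Theorem~\ref{thm:brillouin} this cost is at least $a\theta v'$, with equality at $\theta=1$. Hence $\cE=\cF=\half av'$. For $\theta=v/v'$ the cost is $\half av^2/v'+\half av'$, which tends to $K_L(v)$ as $v'\uparrow a$.

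For general $n$, note that \eqref{eq:circle} does not require $\rho$ to have integral one. Apply it on each circle parallel to the $i$-th axis, integrate over the other variables, and sum over $i$. This gives the lower bound. Products of the one-dimensional waves give the upper bound.
\end{proof}

\begin{remark}
Minimizing over $S$ in \eqref{eq:circle}, for $A=a$, gives an inequality of Exner, Harrell and Loss \cite{EHL}. Its relation to magnetic operators on the circle is discussed in \cite{DELL}.
\end{remark}

\section{Discussion}\label{sec:discussion}

We have measured what is lost in the fixed current problem of \cite{BCCK} when the uncontrolled diffusion is reversible and only potential forces are allowed. All smooth divergence free currents remain within reach, and large multiples of such a current are no more expensive to leading order. Small currents, on the other hand, have a linear cost, currents outside $h^{1,1}$ have infinite cost, and weak vector potentials cannot be exploited.

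Some questions remain. The protocols of Lemma~\ref{lem:dual} are concatenations of cycles. So we have shown that a divergence free $J\in h^{1,1}$ is a limit of mean currents of periodic protocols, but not that a single periodic protocol produces a given smooth $J$ exactly. We have exact values only for the flux problem on flat tori, and it would be interesting to know what replaces the Brillouin zone on a curved manifold. Finally, we have not treated non-reversible drifts, or the problem in which the average density is prescribed together with the current.

\appendix

\section{Hardy spaces}\label{app:hardy}

Fix $\vartheta\in C_c^\infty(\R^n)$ with integral one, and let $\vartheta_s(x)=s^{-n}\vartheta(x/s)$. The local Hardy space $h^1(\R^n)$ and the Hardy space $\mathcal H^1(\R^n)$ have the norms
\[
\|f\|_{h^1}=\Big\|\sup_{0<s<1}|\vartheta_s*f|\Big\|_{L^1},\qquad\|f\|_{\mathcal H^1}=\Big\|\sup_{s>0}|\vartheta_s*f|\Big\|_{L^1}.
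\]
For tensor fields on $M$, the $h^1$ norm is defined componentwise by a fixed finite atlas and partition of unity. We take $r_0$ so small that a ball of radius $10r_0$ which meets the support of a member of the partition lies in the corresponding chart. We use the following known facts.

\begin{itemize}
\item[(H1)] On $M$ we have $c\|f\|_{L^1}\le\|f\|_{h^1}\le C\|f\|_{L^2}$. Different atlases give equivalent norms. Classical pseudodifferential operators of order at most zero, including multiplication by smooth functions, are bounded on $h^1$. Mollifications in charts converge in $h^1$, so smooth fields are dense in $h^{1,1}$. See \cite{Goldberg,Taylor}. By Fatou's lemma, the $h^1$ norm is lower semicontinuous under convergence of distributions.

\item[(H2)] A function on $\R^n$ which is supported in a ball of radius $s$, is bounded by $s^{-n}$ and has integral zero, has norm at most $C$ in $\mathcal H^1$, and hence in $h^1$. Conversely, every $f\in\mathcal H^1$ is a sum $\sum_j\lambda_ja_j$ of such functions, with $\sum_j|\lambda_j|\le C\|f\|_{\mathcal H^1}$, and the $a_j$ may be taken to have vanishing first moments as well \cite[Chapter III]{Stein}. If $f\in h^1(\R^n)$ is supported in a fixed compact set and has integral zero, then $\|f\|_{\mathcal H^1}\le C\|f\|_{h^1}$ \cite{Goldberg}.

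\item[(H3)] For $f_1,f_2\in C_c^\infty(\R^n)$, the components of $df_1\wedge df_2$ have $\mathcal H^1$ norm at most $C\|\nabla f_1\|_{L^2}\|\nabla f_2\|_{L^2}$ \cite{CLMS}. Subtracting mean values, cutting off in charts and using the Poincar\'e inequality, we get $\|df_1\wedge df_2\|_{h^1}\le C\|\nabla f_1\|_{L^2}\|\nabla f_2\|_{L^2}$ for $f_1,f_2\in C^\infty(M)$.
\end{itemize}

\section{Decomposition of a current into atoms}\label{app:atoms}

Atomic decompositions of Hardy--Sobolev spaces go back to \cite{Strichartz}. We derive the version that we need from (H2).

\begin{lemma}\label{lem:atoms}
A smooth divergence free $J$ can be written as $J=J_0+\delta\varphi$, where $J_0$ is harmonic with $\|J_0\|_{W^{3,p}}\le C\|J\|_{L^1}$, and $\varphi=\sum_j\lambda_j\varphi_j$ in $L^1$, with $r_j$-atoms $\varphi_j$ and $\sum_j|\lambda_j|\le C\|J\|_{h^{1,1}}$.
\end{lemma}

\begin{proof}
The Hodge decomposition gives $J=J_0+\delta\varphi$ with $\varphi=G\,dJ$, where $G$ is the Green operator of $d\delta+\delta d$. The bound on $J_0$ holds since harmonic fields form a finite dimensional space of smooth fields. If $n=1$ then $\varphi=0$, so assume $n\ge2$.

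Since $G$ has order $-2$, (H1) bounds the $h^1$ norms of $\varphi$, $\nabla\varphi$ and $\nabla^2\varphi$ by $C\|J\|_{h^{1,1}}$. By a fixed partition of unity it suffices to decompose one component $f$, in a chart, of a form supported in a ball of radius $r_0/2$. By (H2), the Euclidean Laplacian of $f$ equals $\sum_j\lambda_ja_j$, with $a_j$ as described there and $\sum_j|\lambda_j|\le C\|J\|_{h^{1,1}}$.

Call a function on $\R^n$ a \emph{Euclidean atom} if it is supported in a ball of some radius $r>0$ and satisfies \eqref{eq:atom}. Let $a$ be one of the $a_j$, and let $w$ be its Newtonian potential. If the ball associated with $a$ is the unit ball, then $\|w\|_{W^{2,p}(B_4)}\le C$ by the Calder\'on--Zygmund inequality. The vanishing moments give
\[
|\nabla^kw(x)|\le C|x|^{-n-k},\qquad|x|\ge2,\quad k=0,1,2 .
\]
A dyadic partition of unity therefore writes $w=C\sum_{i\ge0}4^{-i}w_i$, where $w_i$ is a Euclidean atom of radius $2^{i+2}$. The same holds for any other ball, with rescaled radii. Indeed, $s^{-n}a(x/s)$ has potential $s^{2-n}w(x/s)$, and this scaling preserves Euclidean atoms.

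By the Sobolev inequality, a Euclidean atom of radius $r$ is bounded by $Cr^{2-n}$, and its gradient by $Cr^{1-n}$. So Euclidean atoms are uniformly bounded in $L^{n/(n-2)}$ if $n\ge3$, and in the space of continuous functions vanishing at infinity if $n=2$. The double series over $j$ and $i$ converges absolutely in this space. Its sum has the same Laplacian as $f$, and thus equals $f$.

Finally, multiply the series by a fixed cutoff function which is supported in the concentric ball of radius $r_0$ and equals one on the ball of radius $r_0/2$. A Euclidean atom of radius $r\le c$ becomes a bounded multiple of a component of an atom on $M$ of comparable radius. One of radius $r>c$ becomes a bounded multiple of a component of an $r_0$-atom, because $r^{2-n}$, $r^{1-n}$ and $r^{-n+n/p}$ are then bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomposition}]
Let $P_z$ be the $L^2$ adjoint of $\Theta_z^*$, acting on forms of any degree, and let $P=\int\eta_\ell(z)P_z\,dz$. These operators commute with $\delta$, and $(A-A_\ell,J)=(A,J-PJ)$. The operator $P_z$ is composition with $\Theta_z^{-1}$ followed by a linear map which depends smoothly on $(z,x)$, and $P_0$ is the identity. Since $\eta$ is even, Taylor's formula in $z$ gives
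\begin{equation}\label{eq:taylor}
\|\omega-P\omega\|_{W^{k,p}}\le C\ell^{\,i}\|\omega\|_{W^{k+i,p}},\qquad i,k\in\{0,1,2\}.
\end{equation}

\emph{Step 1.} Let $r\ge\ell/2$, and let $\omega$ be a $2$-form whose support has diameter at most $Cr$, such that
\[
\|\omega\|_{W^{k,p}}\le\ell^{2-k}r^{-n+n/p},\qquad k=0,1,2 .
\]
We claim that $|(A,\delta\omega)|\le CN'$. Take a partition of unity $(\chi_i)$ subordinate to balls $B^i$ of radius $\ell$ with bounded overlap, with $|\nabla^k\chi_i|\le C\ell^{-k}$. Then $\chi_i\omega$ is $c_i$ times an $\ell$-atom, where
\[
c_i=C\ell^{\,n-n/p}\sum_{k=0}^2\ell^{k-2}\|\nabla^k\omega\|_{L^p(B^i)} .
\]
At most $C(r/\ell)^n$ of the $c_i$ are non-zero. By H\"older's inequality,
\[
\sum_ic_i\le C\,(r/\ell)^{n-n/p}\,\ell^{\,n-n/p}\,r^{-n+n/p}=C ,
\]
and the claim follows.

\emph{Step 2.} Every $r$-atom $\varphi$, with any $r\le r_0$, satisfies $|(A,\delta(\varphi-P\varphi))|\le CN'$. For $r\ge\ell/2$ this follows from \eqref{eq:taylor} and Step 1. For $r<\ell/2$ it follows directly from the hypothesis, because each $P_z\varphi$ is a bounded multiple of a $2r$-atom.

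\emph{Step 3.} Write $J=J_0+\delta\varphi$ as in Lemma~\ref{lem:atoms}. The expression $(A-A_\ell,\delta\varphi)=(d(A-A_\ell),\varphi)$ is continuous in $\varphi\in L^1$. By Step 2 it is at most $CN'\|J\|_{h^{1,1}}$ in absolute value.

It remains to treat $J_0$. If $\xi$ is a closed $1$-form, then $\Theta_z^*\xi-\xi$ is exact, since $\Theta_z$ is homotopic to the identity. So $J_0-PJ_0$ is orthogonal to all closed forms, and it equals $\delta\omega$ with $\omega=G\,d(J_0-PJ_0)$. By elliptic regularity and \eqref{eq:taylor},
\[
\|\omega\|_{W^{2,p}}\le C\|J_0-PJ_0\|_{W^{1,p}}\le C\ell^2\|J\|_{L^1}.
\]
Step 1 with $r=1$ gives $|(A,J_0-PJ_0)|\le CN'\|J\|_{L^1}$, which completes the proof.
\end{proof}

\end{document}
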